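# One-Way Functions and Opacity Beyond the Information-Theoretic Limit in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic opacity rates a control policy by the conditional entropy of a secret given an observer's readings. We show that its global optimum can miss almost all of the secrecy available against efficient observers. For every $\varepsilon>0$ we construct a finite Markov decision process (MDP), with a noisy sensor and a one-bit secret, in which every policy has opacity at most $\varepsilon$ at every horizon. Yet, if one-way functions secure against polynomial-size circuits exist, a publicly known polynomial-time policy drives the guess error of every polynomial-size observer to $1/2$ as the horizon grows. We prove two converses for every fixed finite MDP with rational probabilities. Any constant gain of this kind implies that one-way functions exist. Moreover, the gain is asymptotically at most what the agent would obtain by reading the observer's sensor, so it vanishes for noiseless sensors.

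**Index Terms.** Opacity, Markov processes, information theory and control, one-way functions.

## I. INTRODUCTION

A system is opaque when an eavesdropper cannot infer a designated secret from its visible behavior. Shi, Udupa, Dorothy, Han, and Fu [1] quantify this property in an MDP by the conditional entropy $H(Z_T|Y)$ of a secret bit $Z_T$ given the observations $Y$ up to time $T$. Their observer knows the model and the policy. They show that memory can increase opacity, and they optimize it by a policy gradient method.

Entropy is used because it controls the observer's probability of error. If $P_E$ is the error of the best guess and $h_2$ is the binary entropy function, then
$$2P_E\le H(Z_T|Y)\le h_2(P_E).\tag{1}$$
The right side is Fano's inequality. The left side suggests a ceiling on all improvements of [1]: if no policy has large entropy, the secret can always be guessed. For the policies computed in [1], guessing is also easy, since the observer can filter the induced hidden Markov model.

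We show that, if one-way functions exist, this ceiling fails for efficient observers by essentially the largest possible margin. We construct an MDP, independent of the horizon, in which all policies have entropy at most $\varepsilon$ (Theorem 1). Under that assumption, an efficient policy nevertheless makes every efficient observer err with probability $1/2-o(1)$ (Theorem 2). The policy is public and uses no shared key. For a fixed MDP, sensor noise and one-way functions are both necessary for this effect (Theorems 3 and 4). Throughout, efficient observers and inverters are polynomial-size circuits.

The example comes from a simple game. The agent seals bits $\alpha_0,\alpha_1,\beta_0,\beta_1$ in envelopes. A pair $(i,j)$ is announced, and the agent must open two envelopes with $\alpha_i\oplus\beta_j=ij$. The secret is which of the two indices the agent controls, the other being a coin toss. In either case the agent can always succeed, with the same distribution of opened values. However, no four bits satisfy all four equations. An observer who sees through the envelopes therefore notices which index is steered away from a false equation.

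The difficulty is to hold *every* policy to this game. Secure envelopes must grow with the horizon, whereas the MDP has a fixed number of states. The agent also sees the state, and hence every test that the MDP performs. We use sensor noise to select the tests. For one value of the secret the agent cannot see this selection, and for the other it must behave as if it could not.

**Related work:** Probabilistic and entropy-based opacity for MDPs [1]–[3] place no computational restriction on the observer. We know of no earlier separation between computational and information-theoretic opacity in this model. Goldreich [4] showed that efficiently samplable distributions can be statistically far apart but computationally indistinguishable exactly when pseudorandom generators exist. That result concerns two chosen samplers. Here the statistical distance must survive every choice of policy.

The closest separations concern other tasks. Wiretap coding over fixed channels can exceed its information-theoretic limit using obfuscation [5], [6]. Computational differential privacy is separated from statistical differential privacy in [7], under assumptions that include a form of obfuscation. In repeated zero-sum games, one-way functions govern whether a player can manage with little randomness [8]. Our impossibility result allows unlimited randomness.

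Several ingredients are borrowed. The envelopes are Naor's commitments [9], the four equations are those of the CHSH game [10], and computations are checked through Cook's tableau [11]. Fijalkow, Kiefer, and Shirmohammadi [12] express inequalities for a probabilistic automaton by asking an MDP to imitate a fair coin. Comparing words through squared differences of numerical encodings is standard for such automata [13]. Races between rare events go back to Freivalds [14] and Condon and Lipton [15]. Theorem 3 rounds a vector of continuation values, as used in dual games [16].

## II. Preliminary and Problem Formulation

### A. Preliminaries

**Notation:** Entropy is measured in bits. For distributions $Q,Q'$, let $\mathrm{TV}(Q,Q')$ be their total variation distance and let $\mathrm{BC}(Q,Q')=\sum_x\sqrt{Q(x)Q'(x)}$. We use the standard inequalities
$$\mathrm{TV}^2\le 1-\mathrm{BC}^2,\qquad h_2(x)\le 2\sqrt{x(1-x)}.\tag{2}$$
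By the Cauchy–Schwarz inequality, merging outcomes cannot decrease $\mathrm{BC}$.

*The planning problem.* An MDP has finite state and action sets $\mathcal S,\mathcal A$, a transition function $P$, and an initial distribution $\mu_0$. At time $t$ a sensor draws $O_t\sim E(\cdot|S_t)$ from a finite set $\mathcal O$. All model probabilities are rational.

A *policy* chooses actions using the horizon $T$, the states and actions so far, and private coins. As in [1], it does not see the sensor's output. The observer sees only $Y=O_{[0:T]}$. For a set $W$ of secret states, the secret is $Z_T=\mathbf 1_W(S_T)$.

*Cryptographic facts.* A polynomial-time function is *one-way* if every polynomial-size circuit family inverts it on a random input with negligible probability. We use two known results in their nonuniform forms.

**Fact 1** ([17], [18])**.** There is a polynomial-time map $G$ from $n$ bits to $2n^2$ bits with the following property. If one-way functions exist, polynomial-size circuits distinguish $G(s)$, for uniform $s$, from a uniform string with only negligible advantage.

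**Fact 2** ([19])**.** Suppose one-way functions do not exist, and let $\Phi$ be computable in polynomial time. There is a polynomial-size randomized circuit family $I$ such that, for infinitely many $k$ and uniform $\xi\in\{0,1\}^k$, the pairs $(\xi,\Phi(\xi))$ and $(I(\Phi(\xi)),\Phi(\xi))$ are within total variation distance $1/k$.

### B. Problem Statement

An *observer* is a randomized map $f$ from observation sequences to $\{0,1\}$. Its guess error is $\mathrm{err}_T(\pi,f)=\Pr(f(Y)\ne Z_T)$. The information-theoretic optimum is
$$e_T^*=\max_\pi\min_f\mathrm{err}_T(\pi,f).$$

**Definition 1.** A policy is *efficient* if a single probabilistic algorithm, with private memory, executes it in time polynomial in $T$. An observer is *efficient* if it is a family of randomized circuits of size polynomial in $T$. The circuits may depend on the MDP and the policy. An efficient policy $\pi$ is *computationally opaque* if $\mathrm{err}_T(\pi,f)\ge 1/2-o(1)$ for every efficient observer $f$.

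**Problem 1.** Can a fixed MDP admit a computationally opaque policy although $H(Z_T|Y)$ is small for all policies and horizons? If so, under what conditions?

## III. Constructing an MDP That Separates the Two Notions

### A. Commitments and Local Tests

For $\ell\ge2$, put $N=2^\ell$ and $n=2^{\lfloor\ell/2\rfloor}$. Seeds have $n$ bits, and $G$ is truncated to $N$ output bits. An $N$-bit string is *sparse* if it has at most $N/2$ ones.

A *record* consists of five $N$-bit strings $(\rho,c_0,c_1,c_0',c_1')$. If $\rho$ is sparse, an *$(i,j)$-opening* of the record consists of bits $\alpha,\beta$ and seeds $s,s'$ with
$$c_i=G(s)\oplus\alpha\rho,\qquad c_j'=G(s')\oplus\beta\rho,\qquad \alpha\oplus\beta=ij.$$
Other records have no openings. Call $\rho$ *bad* if it is sparse and has the form $G(s)\oplus G(s')$. There are at most $4^n$ bad strings.

**Lemma 1.** If a record has openings for all four pairs $(i,j)$, then $\rho$ is bad.

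*Proof.* Otherwise each $c_i$ determines its bit $\alpha_i$, and each $c_j'$ determines its bit $\beta_j$. Adding the four equations $\alpha_i\oplus\beta_j=ij$ gives $0=1$. ∎

Fix a deterministic one-tape Turing machine that verifies openings. It starts in a state $q_{ij}$. Its first $N$ tape squares hold the record and a candidate opening on parallel binary tracks, and the rest are blank. Choose $d$ so that, on all such inputs, it halts on the first square in fewer than $N^d$ steps.

Its *tableau* assigns to each *cell* $(t,x)\in\{0,\ldots,N^d-1\}^2$ a symbol from a fixed alphabet $\Sigma$. The symbol gives the content of square $x$ at time $t$, together with the machine state if the head is there. The *input cells* are $(0,x)$ with $x<N$. Let $\iota:\Sigma\to\{0,1\}^5$ read the five record tracks, with an arbitrary value on other symbols.

Cut the binary expansions of $t$ and $x$ into $d$ blocks of $\ell$ bits each, and stack the blocks. This identifies cells with words of length $\ell$ over $\Gamma=\{0,1\}^{2d}$.

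**Definition 2.** Cells $a_1,\ldots,a_6$ and symbols $\sigma_1,\ldots,\sigma_6$ form an *$(i,j)$-violation* if at least one of the following holds.

- **(V1)** $a_1=a_2$ is an input cell, and the $\rho$-bit of $\iota(\sigma_2)$ is $0$.
- **(V2)** $a_2=a_3$ is an input cell, and $\iota(\sigma_2)\neq\iota(\sigma_3)$.
- **(V3)** $a_r=a_3$ and $\sigma_r\ne\sigma_3$ for some $r\in\{4,5,6\}$.
- **(V4)** $a_3$ is in row $0$, and $\sigma_3$ cannot occur there in an initial configuration with state $q_{ij}$. Alternatively, $a_3=(N^d-1,0)$ and $\sigma_3$ does not show the accepting state.
- **(V5)** $a_3=(t+1,x)$, the cells $a_4,a_5,a_6$ are $(t,x-1),(t,x),(t,x+1)$, and $\sigma_3$ does not follow from $\sigma_4,\sigma_5,\sigma_6$ by the machine's rule. A neighbor outside the tableau is ignored.

A finite automaton that reads the six words in parallel can recognize violations, for all $\ell$ at once. It needs only to test blocks for equality, for succession, and for being all zeros or all ones.

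**Lemma 2.** Let $F_2,\ldots,F_6$ map cells to $\Sigma$. Suppose that no choice of cells, with $\sigma_r=F_r(a_r)$, satisfies any of (V2)–(V5). Then the record read from $F_2$ on the input cells has an $(i,j)$-opening.

*Proof.* By (V3), $F_3=\cdots=F_6$. By (V2) and (V4), row $0$ of $F_3$ is an initial configuration containing the record. By (V5) and induction on rows, $F_3$ is its tableau. By (V4), the machine accepts. ∎

### B. The Two Modes

The MDP $M_\varepsilon$ depends on positive integers $K,L$ and a rational $\omega\in(0,1)$, which are fixed in Section IV. It starts in *mode A* or *mode B* with equal probability and never changes mode. The two initial states emit the same symbol. We write $\mathbb P_A,\mathbb P_B$ for the laws conditional on the mode.

To *display* a symbol is to enter a state that emits it with certainty. Both modes use the following components. The agent's choices within these components are displayed.

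*Noise bit.* In mode A, this is a step in a state whose observation is a fair bit, like the sensor of [1, Example 1]. In mode B, a transition draws a fair bit and displays it. The agent thus sees noise bits only in mode B.

*Lottery of order $J$.* Blocks of $J+1$ noise bits are produced. After each block the agent chooses whether to stop. The lottery *fires* if every block begins with $1$. It also *misfires* if all its bits are $1$. In mode A, given that there are $m$ blocks, these events have probabilities $\delta=2^{-m}$ and $\delta^{J+1}$.

*Query.* Transitions draw and display independent uniform letters of $\Gamma\cup\{\#\}$ until $\#$ appears. The preceding word is the *address*. The agent then chooses an *answer* in $\Sigma$. With $g=|\Gamma|+1$, each address of length $\ell$ has probability
$$p_\ell=g^{-\ell-1}.$$

*Phase of order $J$.* As often as it wishes, the agent requests a lottery of order $J$ followed by a query. It then closes the phase, which triggers one last query. The *marked query* is the one following the first lottery that fires, or the closing query if none fires. The phase *fails* if no lottery fires or if the first one to fire misfires. Note that a query is known to be marked before its address is drawn.

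A *round* has six steps.

1. An address $a_0$ is drawn, with $L$ noise bits after each letter of $\Gamma$. Its length is the *scale*. The agent publicly accepts or declines the round. It must decline scales below $2$.
2. Phase 1, of order $K$, is followed by phase 2, of order $1$.
3. A pair $(i,j)$ is displayed in a single step. In mode A, the action determines $i$ and the transition draws $j$ uniformly. In mode B, the roles are exchanged.
4. Phases 3, 4, 5, and 6 follow, each of order $1$.
5. Seven *audit addresses* $b_0,\ldots,b_6$ are drawn and displayed in parallel, using uniform letters of $\Gamma^7\cup\{\#\}$ until $\#$ appears. A *verdict* $X\in\{0,1\}$, defined below, is then displayed.
6. A transition draws and displays a bit that is $1$ with probability $\omega$.

Let $a_r,\sigma_r$ be the address and answer of the marked query of phase $r$. We use three events:

- $\mathrm{Acc}_\ell$: the round has scale $\ell$ and is accepted.
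- $\mathrm{Fail}$: the round is accepted and some phase fails.
- $\mathrm{Gain}$: the round is accepted, all noise bits of step 1 are $1$, and the bit of step 6 is $1$.

A *stage* is an *entry lottery* of order $1$ followed by a round. The MDP repeats stages forever. A stage is *losing* if its entry lottery misfires, or if that lottery fires and $\mathrm{Fail}$ occurs. It is *winning* if it is not losing, its entry lottery fires, and $\mathrm{Gain}$ occurs. Otherwise it is *neutral*.

The run is *won* or *lost* at the end of its first nonneutral stage. This status is a function of the observations, and mode B stores it in the state. **The secret set $W$ consists of the mode-B states with status won.**

### C. The Verdict

In mode A, a transition draws $X$ uniformly.

For mode B, number the letters of $\Gamma$ by $1,\ldots,g-1$, and encode an address $a$ by
$$u(a)=\sum_{t=1}^{|a|}a^{(t)}(2g)^{-t}.$$
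Distinct addresses $a,b$, padded with zeros, first differ at some position $t\le|b|+1$. Later positions contribute less than $\frac12(2g)^{-t}$ to the difference of their encodings. Hence
$$a\ne b\ \Longrightarrow\ (u(a)-u(b))^2\ge\eta_{|b|},\qquad \eta_\ell=\tfrac14(2g)^{-2\ell-2}.\tag{3}$$

A three-state register can sample a bit of mean $u(a)$ while $a$ is drawn. If still undecided on reading letter $c$, it decides $1$ with probability $c/(2g)$, stays undecided with probability $1/(2g)$, and otherwise decides $0$. If still undecided at $\#$, it decides $0$.

For $r=0,\ldots,6$, mode B samples bits $h_r,h_r'$ of mean $u(a_r)$ and bits $\bar h_r,\bar h_r'$ of mean $u(b_r)$. While drawing the audit addresses, it also samples a bit $\chi$ of mean $\eta_{|b_0|}$, as a conjunction of one coin per symbol. These *hidden bits* use independent randomness. They are part of the state but are never displayed. Put
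$$\Delta=\sum_{r=0}^6(h_r-\bar h_r)(h_r'-\bar h_r')\in[-7,7].$$

Let $\nu=1$ if the round is accepted, $|b_0|\ge2$, and $b_1,\ldots,b_6$ with $\sigma_1,\ldots,\sigma_6$ form an $(i,j)$-violation. Otherwise let $\nu=0$. The agent now chooses between two actions, and this choice is not displayed. The action *force* gives $X=1$. The action *toss* gives $X=1$ with probability
$$\frac12+\frac{\chi\nu-\Delta}{16}.\tag{4}$$

The state stores only the position within a stage, finitely many flags, the marked answers, $(i,j)$, the registers, and the state of the violation automaton. Everything except the mode and status is reset between stages. Thus $M_\varepsilon$ is finite and does not depend on $T$.

## IV. Leakage Guarantee for All Policies

No computational assumption is used in this section. We first study one round. Fix any randomized behavior in each mode under which the round ends almost surely. Let $\tau$ be the total variation distance between the two laws of its observations, and let $\phi=\mathbb P_A(\mathrm{Fail})$.

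Suppose the lotteries of a phase have $m_1,m_2,\ldots$ blocks, and put $\delta_k=2^{-m_k}$. Give the query after lottery $k$ the *weight*
$$w_k=\delta_k\prod_{k'<k}(1-\delta_{k'}),$$
and give the closing query weight zero. The weight of a set of addresses is the total weight of the queries whose addresses lie in it. Weights are functions of the observations in both modes.

In mode A, let $\mathcal H$ consist of the agent's coins, states, and actions throughout the round. Given $\mathcal H$, the noise bits are independent and fair. Consequently, the query after lottery $k$ is marked with conditional probability $w_k$, and marks in different phases are conditionally independent.

**Lemma 3.** Consider a phase of order $J$. Let $\mathcal B$ be a family of at most $D$ sets of addresses, where $D\geq1$, each of probability at least $q$. Let $0<\theta\le q/(8\ln(48D))$. Then
$$\mathbb P_A(\mathrm{Acc}_\ell\text{ and some }B\in\mathcal B\text{ has weight}<q/8)\le\frac{\mathbb P_A(\mathrm{Acc}_\ell)}{48}+\frac{\phi}{\theta^{J+1}}.$$

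*Proof.* Call the phase *regular* if $\sum_kw_k\ge1/2$ and every $w_k\le\theta$. Given $\mathcal H$, it fails with probability
$$1-\sum_kw_k+\sum_kw_k\delta_k^J.$$
Since $\delta_k\ge w_k$ and $\theta<1/2$, this is at least $\theta^{J+1}$ for an irregular phase. Hence $\mathbb P_A(\mathrm{Acc}_\ell,\text{ irregular})\le\phi/\theta^{J+1}$.

Fix $B\in\mathcal B$. Let $I_k$ indicate that address $k$ lies in $B$, and let $x_k=\min(1,w_k/\theta)$. The number $x_k$ is determined before that address is drawn. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\mathbb E[e^{-x_kI_k}\mid\text{past}]\le e^{-qx_k/2}.$$
The partial products of $\exp(x_k(q/2-I_k))$ therefore form a nonnegative supermartingale that starts at $1$.

If the phase is regular and $B$ has weight below $q/8$, the final product exceeds $e^{q/(8\theta)}\ge48D$. Conditional on the history before the phase, which determines $\mathrm{Acc}_\ell$, this has probability at most $1/(48D)$. A union bound completes the proof. ∎

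Let $\mathrm{Viol}_\ell$ be the event that $\mathrm{Acc}_\ell$ holds and the six marked queries have addresses of length $\ell$ and form an $(i,j)$-violation. Each tuple of audit addresses of length $\ell$ has probability $p_\ell'=(|\Gamma|^7+1)^{-\ell-1}$.

**Lemma 4.** $\ p_\ell'\,\mathbb P_A(\mathrm{Viol}_\ell)\le(1+16/\eta_\ell)\tau$.

*Proof.* Let $\mathrm{Match}$ be the event that $|a_0|=\ell$ and $b_r=a_r$ for all $r$.

In mode B, each marked address is drawn, with its hidden bits, after the mark is determined. The agent cannot influence that draw. Thus, whatever the agent does, the seven triples $(a_r,h_r,h_r')$ and the audit draw are independent and have their prescribed laws. It follows that
$$\mathbb E_B[\Delta\mid a_0,\ldots,a_6,b_0,\ldots,b_6]=\sum_r(u(a_r)-u(b_r))^2.$$
In particular, $\mathbb E_B[\mathbf 1_{\mathrm{Match}}\Delta]=0$. We have not conditioned on the answers, which may depend on hidden bits.

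The history before step 5 and the audit addresses determine $\mathrm{Match}$ and $\nu$. Given these data, $\chi$ has mean $\eta_{|b_0|}$. Either action gives $X=1$ with probability at least (4). Therefore
$$\mathbb E_B[\mathbf 1_{\mathrm{Match}}(X-\tfrac12)]\ge\frac{\eta_\ell}{16}\,\mathbb P_B(\mathrm{Match},\nu=1).$$

The variable on the left is a function of the observations with values in $[-\frac12,\frac12]$, and it has mean zero in mode A. Its mean in mode B is thus at most $\tau$. The event $\{\mathrm{Match},\nu=1\}$ is also observable, so its probability in mode A is at most $16\tau/\eta_\ell+\tau$. That probability equals $p_\ell'\mathbb P_A(\mathrm{Viol}_\ell)$. ∎

**Lemma 5.** Put $\theta_\ell=p_\ell2^{\ell/2}/64$. There is a constant $C\geq1$, depending only on $g$ and $|\Sigma|$, such that for all $\ell\ge2$,
$$\mathbb P_A(\mathrm{Acc}_\ell)\le C^\ell\theta_\ell^{-(K+1)}(\tau+\phi).$$

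*Proof.* Write $z=\mathbb P_A(\mathrm{Acc}_\ell)$.

For each bad $\rho$, let $B_\rho$ be the set of input cells at which $\rho$ is zero. Apply Lemma 3 to these sets in phase 1, with $q=Np_\ell/2$, $D=4^n$, and $\theta=\theta_\ell$. This is allowed because $\ln(48\cdot4^n)\le4n$ and $N/n\ge2^{\ell/2}$.

In phases 2–6, apply it to the single cells, with $q=p_\ell$, $D=1/p_\ell$, and $\theta=p_\ell^2$. This is allowed because $p_\ell\le1/125$. Let $\mathrm{Cov}$ be the event that all these sets have weight at least their respective $q/8$. Then
$$\mathbb P_A(\mathrm{Acc}_\ell\setminus\mathrm{Cov})\le z/8+(\theta_\ell^{-(K+1)}+5p_\ell^{-4})\phi.\tag{5}$$

For each cell $a$, let $F_r(a)$ be the answer of largest total weight among the queries to $a$ in phase $r$. Break ties by a fixed order. Read a record from $F_2$. Let $(i^*,j^*)$ be the first pair for which this record has no opening, or $(0,0)$ if there is no such pair. The observations before step 3 determine $(i^*,j^*)$.

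In mode B, the bit $i$ is drawn uniformly, so $\mathbf 1_{\mathrm{Acc}_\ell}(\mathbf 1_{i=i^*}-\frac12)$ has mean zero. Hence $\mathbb P_A(\mathrm{Acc}_\ell,\ i=i^*)\ge z/2-\tau$. In mode A, the bit $j$ is drawn uniformly after $i$ is chosen. Thus
$$\mathbb P_A(\mathrm{Acc}_\ell,\ (i,j)=(i^*,j^*))\ge z/4-\tau/2.\tag{6}$$

Suppose that $\mathrm{Acc}_\ell$ and $\mathrm{Cov}$ hold and $(i,j)=(i^*,j^*)$. This event is determined by $\mathcal H$. We claim that some violation uses the answers $F_r$ and only cells of weight at least $p_\ell/16$ in their respective phases.

- If the record has no $(i,j)$-opening, Lemma 2 supplies a violation of type (V2)–(V5). Its cells in phases 2–6 have weight at least $p_\ell/8$, and its cell in phase 1 is unrestricted. The all-zero string is bad, so the input cells have total phase-1 weight at least $Np_\ell/16$. Choose one of weight at least $p_\ell/16$.
- Otherwise the record has all four openings, and its string $\rho$ is bad by Lemma 1. Some cell of $B_\rho$ has phase-1 weight at least $p_\ell/16$. Using this cell in every phase gives (V1).

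This proves the claim. By conditional independence of the marks, $\mathrm{Viol}_\ell$ then has conditional probability at least $(p_\ell/(16|\Sigma|))^6$. Combining (5), (6), and Lemma 4 gives
$$\frac z8\le\frac\tau2+(\theta_\ell^{-(K+1)}+5p_\ell^{-4})\phi+\left(\frac{16|\Sigma|}{p_\ell}\right)^6\frac{1+16/\eta_\ell}{p_\ell'}\,\tau.$$
Apart from $\theta_\ell^{-(K+1)}\geq1$, all coefficients grow at most exponentially in $\ell$, with constants depending only on $g$ and $|\Sigma|$. ∎

We now fix the parameters. Since $C$ does not depend on them, we can choose $K$ with $2^{(K+1)/2}\ge8Cg^2$. Let $L$ be the least integer with $2^L\ge2C(g/\sqrt2)^{K+1}$. Then
$$2^L\le4C(g/\sqrt2)^{K+1}\le g^{K-1}/2.\tag{7}$$
Finally, for $\varepsilon\in(0,1)$, choose $\omega$ so that $\kappa:=\omega(64g)^{K+1}\le\varepsilon^2/8$. Only $\omega$ depends on $\varepsilon$.

Since $\theta_\ell^{-1}=64g(g/\sqrt2)^\ell$, Lemma 5 yields
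$$\mathbb P_A(\mathrm{Gain})=\omega\sum_{\ell\ge2}2^{-L\ell}\,\mathbb P_A(\mathrm{Acc}_\ell)\le\kappa(\tau+\phi).\tag{8}$$

Inequality (8) is linear in $\tau$, whereas statistical evidence may accumulate only at rate $\tau^2$. The entry lottery prevents the agent from exploiting this difference through many small deviations.

**Theorem 1.** In $M_\varepsilon$, every policy satisfies $H(Z_T|Y)\le\varepsilon$ at every horizon $T$. Consequently, $e_T^*\le\varepsilon/2$.

*Proof.* Extend the policy beyond time $T$ by stopping every lottery and closing every phase as soon as possible. All stages then end almost surely. For an observation prefix $y$, put $\Lambda(y)=\sqrt{\mathbb P_A(y)\mathbb P_B(y)}$.

Fix a prefix $y$ consisting of complete neutral stages, with $\Lambda(y)>0$. Let $Q_A,Q_B$ be the conditional laws of the next stage's observations, and define
$$\lambda=1-\sum_{x\text{ neutral}}\sqrt{Q_A(x)Q_B(x)}.$$
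Cauchy–Schwarz gives $(1-\lambda)^2\le Q_A(\text{neutral})Q_B(\text{neutral})$. Hence
$$Q_A(\text{losing})\le2\lambda,\qquad Q_B(\text{winning})\le2\lambda.\tag{9}$$

Condition further on the number $m$ of blocks in the entry lottery. In each mode, the ensuing round is generated by a randomized behavior, with the earlier history serving as private coins. If $Q_B(m)=0$, choose any terminating behavior for mode B. Let $\tau_m,\phi_m$ be the quantities in (8) for these behaviors, and let $B_m$ be the coefficient $\mathrm{BC}$ of their observation laws.

Merging the outcomes of the entry lottery's noise bits gives
$$1-\lambda\le\sum_m\sqrt{Q_A(m)Q_B(m)}\,B_m\le\Big(\sum_mQ_A(m)B_m^2\Big)^{1/2}.$$
By (2), it follows that
$$\sum_mQ_A(m)\tau_m^2\le2\lambda.\tag{10}$$

In mode A, given $m$, the entry lottery's bits are independent of the round. Thus (9) implies
$$\sum_mQ_A(m)\max(4^{-m},2^{-m}\phi_m)\le2\lambda.\tag{11}$$
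Using this independence again, together with (8), (10), and (11), we obtain
$$
\begin{aligned}
Q_A(\text{winning})&\le\kappa\sum_mQ_A(m)2^{-m}(\tau_m+\phi_m)\\
&\le\kappa\sum_mQ_A(m)\left(\frac{\tau_m^2+4^{-m}}2+2^{-m}\phi_m\right)\le4\kappa\lambda.
\end{aligned}
$$
By (9) and Cauchy–Schwarz,
$$\sum_{x\text{ winning}}\sqrt{Q_A(x)Q_B(x)}\le\sqrt{8\kappa}\,\lambda\le\varepsilon\lambda.\tag{12}$$

Let $U_k$ be the sum of $\Lambda$ over prefixes consisting of exactly $k$ neutral stages, so that $U_0=1$. Multiply (12) by $\Lambda(y)$ and sum over these prefixes. The prefixes that become won at the end of stage $k+1$ have total $\Lambda$ at most $\varepsilon(U_k-U_{k+1})$. Summing over $k$ bounds the total by $\varepsilon$. Replacing a prefix by all its extensions to time $T$ cannot increase its contribution. Therefore
$$\sum_{y\in\mathcal O^{T+1}\text{ won}}\Lambda(y)\le\varepsilon.\tag{13}$$

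If $y$ is not won, then $Z_T=0$. If it is won, $Z_T$ indicates mode B, and (2) bounds the contribution of $y$ to $H(Z_T|Y)$ by
$$2\sqrt{\tfrac12\mathbb P_A(y)\cdot\tfrac12\mathbb P_B(y)}=\Lambda(y).$$
Now apply (13), and then (1). ∎

## V. Synthesizing a Computationally Opaque Controller

### A. The Policy

Fix a large target scale $\ell$, to be chosen from $T$. Let $\delta_0,\delta_1$ be the powers of two with
$$\tfrac12g^{-K\ell}<\delta_0\le g^{-K\ell},\qquad \ell^2p_\ell\le\delta_1<2\ell^2p_\ell.$$
The policy uses lotteries of fixed lengths, with firing probability $\delta_1$ in phase 1 and $\delta_0$ elsewhere. It accepts exactly the rounds of scale $\ell$. In a declined round, it closes all phases immediately and chooses its bit in step 3 uniformly. Every answer not specified below is a fixed symbol.

In an accepted round it proceeds as follows.

1. It closes phase 1 once $N/2-1$ queries have had an input cell as their address. It lets $\rho$ indicate the input cells drawn in that phase, including the closing query. Thus $\rho$ is sparse.
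2. In mode A, it draws $i,\alpha$, three seeds, and the string $c_{1-i}$ uniformly. It sets
$$c_i=G(s)\oplus\alpha\rho,\qquad c_j'=G(s_j')\oplus(\alpha\oplus ij)\rho\quad(j=0,1).$$
In mode B, it draws $j,\beta$, three seeds, and $c_{1-j}'$ uniformly. It sets
$$c_j'=G(s')\oplus\beta\rho,\qquad c_i=G(s_i)\oplus(\beta\oplus ij)\rho\quad(i=0,1).$$
3. In phase 2, it answers each input cell with a canonical symbol carrying that position of the record. It then plays its chosen index. Whichever value the other index takes, it holds an $(i,j)$-opening.
4. In phases 3–6, it answers each cell from the accepting tableau of this opening.

Each of phases 2–6 uses $\ell^2/\delta_0$ lotteries. The policy never consults the hidden bits. It consults noise bits only to identify the marked queries when choosing its verdict action.

**Lemma 6.** In mode B, the policy can make $X$ uniform conditional on its earlier coins and all earlier observations.

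*Proof.* Under this conditioning the hidden bits have their prescribed independent laws. Thus *toss* gives $X=1$ with probability
$$x=\frac12+\frac1{16}\Big(\eta_{|b_0|}\nu-\sum_r(u(a_r)-u(b_r))^2\Big).$$
If $b_r=a_r$ for all $r$, then $\nu=0$, because the policy's answers in an accepted round never form a violation. Otherwise (3) applies. In both cases $x\le1/2$. Choose *force* with probability $(1/2-x)/(1-x)$. ∎

This probability is a rational number with polynomially many bits. Fair coins can implement it with error exponentially small in $T$, which we omit below.

### B. Opacity of the Policy

**Lemma 7.** There is a constant $c_*>0$ such that, for $\ell=\lfloor c_*\log_2T\rfloor$, the policy is efficient and the run is won by time $T$ with probability $1-o(1)$ in each mode.

*Proof.* Stages are independent and identically distributed within each mode. All estimates below hold in both modes.

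In phase 1, a query hits an input cell with probability $q=Np_\ell$. The probability of reaching the next hit without a lottery firing is
$$\sum_{k\ge1}(1-\delta_1)^k(1-q)^{k-1}q\le\frac q{q+\delta_1}\le\frac1{1+\ell^2/N}.$$
Phase 1 therefore fails with probability at most
$$\delta_1^K+(1+\ell^2/N)^{-(N/2-1)}=\delta_1^K+e^{-\Omega(\ell^2)}.$$
Each other phase fails with probability at most $\delta_0+e^{-\ell^2}$. Hence $\phi=O(\ell^{2K}g^{-K\ell})$.

By (7), the probability $\psi$ of $\mathrm{Gain}$ satisfies
$$\psi\ge\omega2^{-L\ell}p_\ell\ge(\omega/g)\,2^\ell g^{-K\ell}.$$
Thus $\phi+\delta_0=o(\psi)$. A stage is winning with probability at least $\delta_0(1-\delta_0)(\psi-\phi)$ and losing with probability at most $\delta_0(\delta_0+\phi)$. The first nonneutral stage is therefore winning with probability $1-o(1)$.

Both the expected number of stages until then and the expected length of a stage are $2^{O(\ell)}$. By Wald's identity, so is the expected time. For sufficiently small $c_*$ this is at most $\sqrt T$, and Markov's inequality applies. Records and tableaux are computed in time polynomial in $N\le T$. ∎

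**Theorem 2.** If one-way functions exist, this policy is computationally opaque in $M_\varepsilon$.

*Proof.* Consider an accepted round. In both modes, independently of $\rho$, the tuple $(i,j,\alpha,\beta)$ is uniform subject to $\alpha\oplus\beta=ij$, and the two opened seeds are uniform. One unopened string is uniform. The other is $G(s'')$, for an independent seed used nowhere else, XORed with a string determined by $\rho$ and the opened bits and indices.

By Lemma 6, the observations after phase 1 are generated from the record, the pair, and its opening by the same efficient procedure in both modes. A simulator can draw the transition's index in advance. All other parts of a stage, including declined rounds, have identical observation laws in the two modes.

Replace $G(s'')$ by a uniform string in every accepted round. The two laws of $Y$ then coincide. At most $T$ strings are replaced, and their seeds have length $n=T^{\Omega(1)}$. Replacing them one at a time and applying Fact 1 shows that, for every efficient observer $f$,
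$$|\mathbb P_A(f(Y)=1)-\mathbb P_B(f(Y)=1)|=o(1).\tag{14}$$
By Lemma 7, $Z_T$ indicates mode B with probability $1-o(1)$. Hence $\mathrm{err}_T(\pi,f)\ge1/2-o(1)$. ∎

**Remark 1 (Initial-state opacity).** The separation also holds for the initial state under a reward constraint. Pay reward $1$ at the moment the run enters $W$, and require an expected total reward of at least $(1-\varepsilon^2)/2$ by time $T$. By (2), (13), and Cauchy–Schwarz, every feasible policy satisfies
$$H(S_0|Y)\le\varepsilon+\sqrt{\mathbb P_B(\text{not won by time }T)}\le2\varepsilon.$$
The policy above is feasible for large $T$. If one-way functions exist, (14) shows that it hides $S_0$ from efficient observers.

## VI. Limits of Computational Opacity

Now fix an arbitrary finite MDP. Define $e_T^{\mathrm{tap}}$ like $e_T^*$, but allow the policy to see $O_{[0:t]}$ before acting at time $t$. Then $e_T^*\le e_T^{\mathrm{tap}}\le1/2$.

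**Theorem 3.** There is an efficient observer $f$, independent of the policy, such that every policy and every $T\geq1$ satisfy
$$\mathrm{err}_T(\pi,f)\le e_T^{\mathrm{tap}}+1/T.$$
If the sensor is deterministic, the right side equals $e_T^*+1/T$.

*Proof.* By the minimax theorem, some observer holds all policies that see the sensor output to error $e_T^{\mathrm{tap}}$. Let $f^*(y)$ be its probability of guessing $1$.

For $y\in\mathcal O^{T+1}$, put $v_y(s)=|f^*(y)-\mathbf 1_W(s)|$. For shorter nonempty words, put
$$v_y(s)=\max_{a\in\mathcal A}\sum_{s',o}P(s'|s,a)E(o|s')\,v_{yo}(s').$$
Backward induction gives $\mathbb E[v_{O_0}(S_0)]=e_T^{\mathrm{tap}}$.

Partition $[0,1]^{\mathcal S}$ into boxes of side $1/(2T^2)$. For each word length, choose one representative among the words whose vectors lie in the same box. The new observer starts with $\hat y_0=O_0$ and lets $\hat y_{t+1}$ be the representative of $\hat y_tO_{t+1}$. Under any policy,
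$$\mathbb E[v_{\hat y_{t+1}}(S_{t+1})\mid\text{history to time }t]\le v_{\hat y_t}(S_t)+\frac1{2T^2}.$$

It finally guesses $1$ with probability $f^*(\hat y_T)$, rounded to a dyadic number within $1/(2T)$. Its error is at most $e_T^{\mathrm{tap}}+1/T$. Each update is a lookup in a table with $O(T^{2|\mathcal S|})$ entries, so the circuits have polynomial size.

If the sensor is deterministic, the states already reveal the observations, so $e_T^{\mathrm{tap}}=e_T^*$. ∎

**Theorem 4.** Suppose an efficient policy $\pi$ and a constant $c>0$ have the following property. For every efficient observer $f$ and all sufficiently large $T$,
$$\mathrm{err}_T(\pi,f)\ge\min_{f'}\mathrm{err}_T(\pi,f')+c,$$
where the minimum is over all observers. Then one-way functions exist.

*Proof.* Up to total variation error $o(1)$, a run can be simulated in polynomial time from $k(T)$ fair bits $\xi$, where $k$ is a strictly increasing polynomial. Let $\Phi(\xi)$ be its observations and $Z(\xi)$ its secret. For input lengths between $k(T)$ and $k(T+1)$, ignore the surplus bits.

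If one-way functions do not exist, take $I$ from Fact 2. On input $Y$, run $I$ independently $T$ times, evaluate $Z$ on the results, and guess by majority. For infinitely many $T$, the empirical frequency of ones differs from $\Pr(Z_T=1|Y)$ by $o(1)$ in expected absolute value. The majority guess has excess error at most twice this quantity. This contradicts the hypothesis. ∎

**Corollary 1.** For every $\varepsilon\in(0,1)$, the MDP $M_\varepsilon$ has a computationally opaque policy if and only if one-way functions exist. Such a policy asymptotically attains the bound of Theorem 3.

*Proof.* Theorem 2 gives one direction. For the other, combine Theorems 1 and 4 with $c=(1-\varepsilon)/4$. The last claim follows from $e_T^{\mathrm{tap}}\le1/2$. ∎

## VII. Conclusion

If one-way functions exist, the information-theoretic optimum is not the limit of opacity against informed, efficient observers. In a fixed finite MDP, an efficient policy can raise the attainable guess error from arbitrarily near $0$ to $1/2-o(1)$. The improvement is asymptotically bounded by the value of reading the observer's sensor, and our example attains that bound.

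The example has many states, and its computational guarantee is asymptotic. It remains open which MDPs admit such a gain, and whether one computationally opaque system can have optimal entropy tending to zero with the horizon.
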